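\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\NB}{\mathrm{NB}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{\v{S}id\'ak-type tests for the two-sample problem: finite-sample bounds and sharp negative binomial approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \v{S}id\'ak-type statistic $V_\rho$ adds a precedence count to an exceedance count, with thresholds that skip a proportion $\rho$ of each sample. Its negative binomial approximation has been justified for fixed threshold ranks and nearly equal sample sizes, without an error bound. We approximate its null probabilities with error $O(1/(m+n))$, uniformly in the sample sizes $m,n$ and in $0\le\rho\le1/2$. We deduce the exact order of the total variation distance to a sum of two negative binomial variables. For equal sample sizes, we prove that negative binomial critical values are conservative in finite samples. We then obtain the limiting power against likelihood ratio ordered alternatives, and determine which sequences of Lehmann alternatives the tests detect.

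\medskip\noindent{\bf AMS Subject Classification:} 62G10; 62E17; 60E15
\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_m$ and $Y_1,\ldots,Y_n$ be two independent samples with continuous distribution functions $F$ and $G$. We wish to test $H_0:F=G$ against the alternative that $Y$ is stochastically larger than $X$. The quick tests of \v{S}id\'ak and Vondr\'a\v{c}ek \cite{SV} and Tukey \cite{Tukey} count the observations at the two ends of the pooled sample that lie beyond the other sample.

To guard against outliers, Stoimenova and Balakrishnan \cite{SB} moved the thresholds inwards. Their statistic is
\begin{equation}\label{V}
V_\rho=A_s+B_r,\qquad A_s=\#\{j:Y_j>X_{(m-s)}\},\qquad B_r=\#\{i:X_i<Y_{(r+1)}\},
\end{equation}
with $r=[\rho n]$, $s=[\rho m]$ and recommended range $0\le\rho\le1/2$. They found the joint distribution of $A_s$ and $B_r$ under $H_0$ and under Lehmann alternatives. Their large-sample theorem \cite[Theorem 3.2]{SB} approximates $V_\rho$, as $m/n\to1$, by the negative binomial distribution with parameters $2(s+1)$ and $1/2$. Its proof treats $r=s$ as fixed, so that the two counts become independent. It gives no rate, and it does not apply to any fixed $\rho>0$.

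In this paper, we replace that theorem by one that holds uniformly in $m$, $n$ and $0\le\rho\le1/2$, with an error of optimal order (Theorem \ref{local}). It leads to the two-sided estimate
\[
\dtv(V_\rho,Z)\asymp \frac1{\min(m,n)}+\sqrt{\frac{\rho}{\min(m,n)}}+\rho\Big(\frac{m-n}{m+n}\Big)^2,
\]
where $Z$ is a sum of two independent negative binomial variables (Theorem \ref{tv}). Thus, when $m/n\to1$, the approximation remains valid up to $\rho=1/2$, although the two counts are then far from independent. For $m=n$ and $\rho<1/2$, the negative binomial tail is moreover an upper bound for the exact tail (Theorem \ref{dom}). Our results on power cover all likelihood ratio ordered alternatives of the form (\ref{alt}) below.

The negative binomial limit for a single count goes back to Gumbel and von Schelling \cite{GS}; see \cite{BN} for an account of precedence-type tests. Limit laws and rates in related random threshold models are given in \cite{BK,BE}. Chakraborty, Cui and Xie \cite{CCX} studied a maximal version of (\ref{V}), whose limit is again taken with fixed $r,s$ and $m/n\to1$. Ouimet \cite{Ouimet} bounded the Hellinger distance between inverse hypergeometric and negative multinomial distributions. That bound applies to each count separately, and it is small only when the threshold rank is $o(\sqrt{m+n})$. We use the classical device of conditioning independent variables on their sum and inverting a characteristic function, due to Bartlett \cite{Bartlett} and Erd\H{o}s and R\'enyi \cite{ER}; see \cite{HR} for conditioning arguments in two-sample problems.

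The paper is arranged as follows. Section \ref{s2} defines the approximating distribution. Section \ref{s3} treats the null distribution, and Section \ref{s4} the distribution under alternatives. Section \ref{s5} contains some comparisons and an example. The proofs are collected in the Appendix.

\section{The approximating distribution}\label{s2}

We write $V=A_s+B_r$ and
\[
N=m+n,\quad n_0=\min(m,n),\quad p=m/N,\quad q=n/N,
\]
\[
a=r+1,\quad b=s+1,\quad \bar a=a/n,\quad \bar b=b/m,\quad \nu=a+b,\quad M=N-\nu.
\]
Let $\NB(k,t)$ be the distribution of the number of failures before the $k$-th success, when the success probability is $t$. Let $W_k$ have distribution $\NB(k,1/2)$, so that
\[
P(W_k\ge z)=P\big(\Bin(z+k-1,\tfrac12)\le k-1\big).
\]
Take independent $B^*\sim\NB(a,q)$ and $A^*\sim\NB(b,p)$, and put $Z=A^*+B^*$. For $m=n$, $Z$ is distributed as $W_\nu$. In general, its mean and variance are
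\[
\mu=m\bar a+n\bar b,\qquad \sigma^2=\frac{ap}{q^2}+\frac{bq}{p^2}=\frac N{mn}(m^2\bar a+n^2\bar b).
\]
Unequal sample sizes require a correction factor, defined by
\begin{equation}\label{w}
\lambda=\frac{(m\bar a-n\bar b)^2}{m^2\bar a+n^2\bar b},\qquad
w(x)=\frac1{\sqrt{1-\lambda}}\exp\Big\{-\frac{\lambda x^2}{2(1-\lambda)}\Big\}.
\end{equation}
Note that $\lambda\le\max(\bar a,\bar b)$, which is at most $3/4$ when $n_0\ge3$ and $\rho\le1/2$. For $m=n$, we have $\lambda=0$ and $w\equiv1$.

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\dtv$ is the total variation distance.

\section{Null distribution}\label{s3}

\subsection{Exact distribution}

We start from Theorem 3.1 of \cite{SB}, according to which, under $H_0$,
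\begin{equation}\label{joint}
P(B_r=i,A_s=k)=\binom{r+i}{r}\binom{s+k}{s}\binom{M-i-k}{m-b-i}\Big/\binom Nn,\qquad i\le m-b,\ k\le n-a.
\end{equation}
These outcomes make up the event $Y_{(r+1)}<X_{(m-s)}$, on which $V\le M$. On its complement, $B_r\ge m-s$ and $A_s\ge n-r$, so that $V\ge M+2$. In particular, $V$ never equals $M+1$. With $\bin(j;k)=\binom kjp^jq^{k-j}$, formula (\ref{joint}) gives
\begin{equation}\label{rep}
P(V=z)=\frac{E\big[\bin(m-b-B^*;M-z);\,Z=z\big]}{\bin(m;N)},\qquad 0\le z\le M.
\end{equation}
Reversing the order of the pooled sample shows that
\begin{equation}\label{refl}
N-V\stackrel{d}{=}V',\qquad\text{where $V'$ has parameters } a'=n+1-a,\quad b'=m+1-b.
\end{equation}
Since $M'=\nu-2$, this reduces the range $z\ge M+2$ to (\ref{rep}). Reversing the order and also exchanging the two labels shows that the distribution of $V$ is unchanged by $(m,n,a,b)\mapsto(n,m,b,a)$. So are $\lambda$ and the distribution of $Z$.

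\subsection{Critical values}

For equal sample sizes, the significance probabilities lie between two sign test probabilities.

\begin{theorem}\label{dom}
Let $m=n$, $r=s$ and $2r+1\le n$. Then, under $H_0$,
\begin{align}
P(V\ge z)&\le P(W_{2r+2}\ge z)\qquad\text{for all } z\ge0,\label{up}\\
P(V\ge z)&\ge P(W_{2r+1}\ge z)\qquad\text{for } 0\le z\le 2n-2r-1.\label{low}
\end{align}
For fixed $r$ and $z$, the bound (\ref{up}) is attained in the limit $n\to\infty$. If $2r+1>n$, it fails at $z=2n-2r$.
\end{theorem}

The condition $2r+1\le n$ holds for every $\rho<1/2$. A single critical value for each $r$ therefore serves for all sample sizes, as shown in Table \ref{tab}.

\begin{table}[ht]
\centering
\caption{Smallest critical values for which the level is at most 5\% for all $m=n\ge2r+1$.}\label{tab}
\smallskip
\begin{tabular}{lccccc}\hline
$r$&0&1&2&3&4\\\hline
Reject if $V$ is at least&7&10&13&16&19\\
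Supremum of the size over $n$&0.0352&0.0461&0.0481&0.0466&0.0436\\\hline
\end{tabular}
\end{table}

\subsection{Large-sample approximation}

The following theorem is our main result. It places no restriction on $m/n$.

\begin{theorem}\label{local}
There are absolute constants $C,c>0$ such that, under $H_0$, for all $m,n\ge3$, all $0\le\rho\le1/2$ and all integers $z\ge0$ with $z\ne M+1$,
\begin{equation}\label{main}
\big|P(V_\rho=z)-P(Z=z)\,w(x)\big|\le\frac CN\,e^{-c|x|},\qquad x=\frac{z-\mu}\sigma.
\end{equation}
The sum of the left side over all $z\ge0$, including $M+1$, is at most $C\sqrt{1+\rho n_0}/n_0$.
\end{theorem}

Without the factor $w$, the error has the following exact order.

\begin{theorem}\label{tv}
Under $H_0$, for all $m,n\ge3$ and $0\le\rho\le1/2$,
\[
\dtv(V_\rho,Z)\asymp\frac\sigma N+\lambda\asymp\frac1{n_0}+\sqrt{\frac\rho{n_0}}+\rho\Big(\frac{m-n}{m+n}\Big)^2 .
\]
\end{theorem}

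For $m=n$ and fixed $\rho<1/2$, the mass $P(Z=M+1)$ is exponentially small. The lower bound then shows that $1/N$ in (\ref{main}) cannot be replaced by $o(1/N)$. We can also say exactly when the approximation of \cite{SB} holds.

\begin{corollary}\label{nb}
Let $m,n\to\infty$ with $m/n\to1$, and let $\rho\in[0,1/2]$ vary arbitrarily. Then, under $H_0$,
\[
\dtv(V_\rho,W_{r+s+2})\to0.
\]
Further, $\dtv(V_\rho,W_{2s+2})\to0$ if and only if $(r-s)^2/(r+s+2)\to0$. For fixed $\rho>0$, this condition is $m-n=o(\sqrt n)$.
\end{corollary}

The range of $\rho$ cannot be enlarged. For $m=n$ and fixed $\rho\in(1/2,1)$, the corollary and (\ref{refl}) show that $V_\rho$ is asymptotically normal with variance $4(1-\rho)n$, whereas $W_{r+s+2}$ has variance asymptotic to $4\rho n$.

\section{Distributions under alternatives}\label{s4}

\subsection{Distribution under likelihood ratio ordered alternatives}

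Consider the alternatives
\begin{equation}\label{alt}
F=\psi\circ G,\qquad \psi \text{ a concave increasing bijection of } [0,1].
\end{equation}
The function $\psi^*(u)=1-\psi^{-1}(1-u)$ is also concave, and $1-G=\psi^*(1-F)$. We set $\psi(u)=\psi^*(u)=1$ for $u>1$. The class (\ref{alt}) contains the shifts to the right of every positive log-concave density. It also contains the Lehmann alternative \cite{Lehmann}
\begin{equation}\label{leh}
G=1-(1-F)^{1/\eta},\qquad\eta\ge1,
\end{equation}
for which $\psi(u)=1-(1-u)^\eta$ and $\psi^*(u)=u^{1/\eta}$. Put
\[
\Delta=\{m\psi(\bar a)+n\psi^*(\bar b)-\mu\}/\sigma .
\]
By the $V_\rho$-test we mean the randomized test of exact level $\alpha\in(0,1)$ that rejects for large $V_\rho$, and we write $u_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{power}
Let $n_0\to\infty$, and let $\rho\in[0,1/2]$ and the alternative (\ref{alt}) vary arbitrarily.
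\begin{itemize}
\item[(i)] If $\rho n_0\to\infty$, the power of the $V_\rho$-test is $\Phi\big(\Delta/\sqrt{1-\lambda}-u_\alpha\big)+o(1)$.
\item[(ii)] If $r$ and $s$ are bounded, then for every fixed $z$,
\[
P(V_\rho=z)=E\big[e^{-\Lambda}\Lambda^z/z!\big]+o(1),\qquad \Lambda=m\psi(\Gamma_a/n)+n\psi^*(\Gamma'_b/m),
\]
where $\Gamma_a$ and $\Gamma'_b$ are independent standard gamma variables with shapes $a$ and $b$.
\end{itemize}
\end{theorem}

\subsection{Power against Lehmann alternative}

\begin{corollary}\label{cons}
Let $m,n\to\infty$ with $m/n$ bounded away from $0$ and $\infty$. Let $\rho\in[0,1/2]$ and $\eta\ge1$ vary arbitrarily, and put
\[
J=\sqrt{r+1}\;\log\Big(\frac n{r+1}\Big)\log\eta .
\]
The power of the $V_\rho$-test against (\ref{leh}) tends to $1$ if and only if $J\to\infty$, and it tends to $\alpha$ if and only if $J\to0$.
\end{corollary}

Hence the detection boundary for $\eta-1$ is $1/\log n$ for \v{S}id\'ak's original test, and $n^{-1/2}$ for every fixed $\rho>0$. This accounts for the gain in power seen in the simulations of \cite{SB}.

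For fixed $\rho\in(0,1/2]$, fixed $p$ and $\eta=1+t/\sqrt{Npq}$, substitution in Theorem \ref{power}(i) gives the limiting power $\Phi(t\sqrt{\mathrm{eff}(\rho)}-u_\alpha)$, where
\[
\mathrm{eff}(\rho)=\frac{\{p(1-\rho)\log(1-\rho)+q\rho\log\rho\}^2}{\rho(p^2+q^2)-\rho^2(p-q)^2}.
\]
This is the Pitman efficiency relative to Savage's test \cite{Savage}, whose limiting power is $\Phi(t-u_\alpha)$. For $m=n$, it equals $0.39$, $0.53$, $0.63$ and $0.48$ at $\rho=0.05$, $0.1$, $0.25$ and $0.5$.

\section{Discussion}\label{s5}

\subsection{Remark on the dependence of the two counts}

Let $m=n$ and fix $\rho\in(0,1/2]$. Each count is beta-binomial with variance asymptotic to $2n\rho(1-\rho)$, while Theorem \ref{local} gives $\mathrm{Var}\,V_\rho\sim4n\rho$. The correlation of the two counts therefore tends to $\rho/(1-\rho)$. The variables $A^*$ and $B^*$ are independent, with variances asymptotic to $2n\rho$. So neither count is close to its negative binomial counterpart. The sum is close to $Z$ because the covariance makes up for the smaller variances.

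The approximation is in absolute error. By (\ref{joint}), $P(V_\rho=0)/P(W_{2s+2}=0)\to(1-\rho)^{-1/2}$, so the asymptotic equivalence in \cite[Theorem 3.2]{SB} does not hold for fixed $z=0$ and $\rho>0$.

\subsection{Comparative comments}

For fixed $\rho>0$ and smooth local alternatives, normal limits like that in Theorem \ref{power}(i) are classical; see \cite{Gastwirth} for median thresholds. What is added here is uniformity in $\rho$, $m/n$ and the alternative. Our results have some limitations. The constants in Theorems \ref{local} and \ref{tv} are not evaluated, and the explicit bounds of Theorem \ref{dom} are proved only for $m=n$. Theorem \ref{power} omits the very unbalanced case in which exactly one of $r,s$ is bounded.

\smallskip\noindent{\bf Example.} For the insulating fluid data analysed in \cite{SB}, $m=n=10$ and $V=8,10,10$ for $r=0,1,2$. Theorem \ref{dom} places the three $p$-values in
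\[
[0.0039,\,0.0196],\qquad[0.0192,\,0.0462],\qquad[0.0897,\,0.1509].
\]
A binomial table thus settles all three decisions at the 5\% level.

\begin{thebibliography}{99}\small
\bibitem{SV} \v{S}id\'ak Z, Vondr\'a\v{c}ek J. A simple nonparametric test of the difference of location of two populations (in Czech). Apl Mat. 1957;2:215--221.
\bibitem{Tukey} Tukey JW. A quick, compact, two-sample test to Duckworth's specifications. Technometrics. 1959;1:31--48.
\bibitem{SB} Stoimenova E, Balakrishnan N. \v{S}id\'ak-type tests for the two-sample problem based on precedence and exceedance statistics. Statistics. 2017;51:247--264. arXiv:1610.09502.
\bibitem{GS} Gumbel EJ, von Schelling H. The distribution of the number of exceedances. Ann Math Statist. 1950;21:247--262.
\bibitem{BN} Balakrishnan N, Ng HKT. Precedence-type tests and applications. Hoboken: Wiley; 2006.
\bibitem{BK} Bairamov IG, Khan MK. On exceedances of record and order statistics. Proc Amer Math Soc. 2007;135:1935--1945.
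\bibitem{BE} Bairamov I, Eryilmaz S. Joint behaviour of precedences and exceedances in random threshold models. Aust N Z J Stat. 2008;50:209--216.
\bibitem{CCX} Chakraborty N, Cui D, Xie M. A class of \v{S}id\'ak-type tests based on maximal precedence and exceedance statistic. 2022. arXiv:2208.02521.
\bibitem{Ouimet} Ouimet F. Deficiency bounds for the multivariate inverse hypergeometric distribution. 2023. arXiv:2308.05002.
\bibitem{Bartlett} Bartlett MS. The characteristic function of a conditional statistic. J London Math Soc. 1938;13:62--67.
\bibitem{ER} Erd\H{o}s P, R\'enyi A. On the central limit theorem for samples from a finite population. Publ Math Inst Hungar Acad Sci. 1959;4:49--61.
\bibitem{HR} Holst L, Rao JS. Asymptotic theory for some families of two-sample nonparametric statistics. Sankhy\=a A. 1980;42:19--52.
\bibitem{Lehmann} Lehmann EL. The power of rank tests. Ann Math Statist. 1953;24:23--43.
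\bibitem{Savage} Savage IR. Contributions to the theory of rank order statistics: the two-sample case. Ann Math Statist. 1956;27:590--615.
\bibitem{Gastwirth} Gastwirth JL. The first-median test: a two-sided version of the control median test. J Amer Statist Assoc. 1968;63:692--706.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Proofs of Theorems}

\subsection*{Proof of Theorem \ref{dom}}

Here $\nu=2r+2$ and $M=2n-\nu$. Write $P_z=P(V=z)$, and let $f(i,k)$ be the probability in (\ref{joint}).

\smallskip\noindent{\it Step 1: a recurrence.} For $i+k=z<M$,
\[
(i+1)f(i+1,k)=\frac{(a+i)(n-a-i)}{M-z}f(i,k),
\]
and the same holds with the roles of $i$ and $k$ exchanged. Also
\[
(a+i)(n-a-i)+(a+k)(n-a-k)=\tfrac12\{(\nu+z)(M-z)-(i-k)^2\}.
\]
Summing over $i+k=z$ gives, for every $r<n$,
\begin{equation}\label{rec}
\frac{P_{z+1}}{P_z}=\frac{\nu+z-\vartheta_z}{2(z+1)},\qquad
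\vartheta_z=\frac{E[(B_r-A_r)^2\mid V=z]}{M-z},\qquad 0\le z<M.
\end{equation}
Given $V=z$, the law of $B_r-A_r$ is that of a sum of $M-z$ independent symmetric signs, reweighted by $\binom{r+i}r\binom{r+k}r$ (with weight zero if $|i-k|>z$). By symmetry and log-concavity, this weight is nonincreasing in $|i-k|$. Chebyshev's association inequality therefore gives $0\le\vartheta_z\le1$. The corresponding ratio of probabilities for $W_k$ is $(k+z)/\{2(z+1)\}$. Since $P_{M+1}=0$, we conclude that
\begin{equation}\label{mlr}
\frac{P_z}{P(W_\nu=z)}\text{ is nonincreasing on }[0,M+1],\qquad
\frac{P_z}{P(W_{\nu-1}=z)}\text{ is nondecreasing on }[0,M].
\end{equation}

\noindent{\it Step 2: the tail at the gap.} The event $V\ge M+2$ means that at most $r$ of the $n$ smallest observations are $Y$'s. Using Pascal's rule for the two negative binomial tails, we find that
\[
P(W_{\nu-1}\ge M+1),\qquad P(V\ge M+2),\qquad P(W_\nu\ge M+2)
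\]
are the sums over $0\le j\le r$ of
\[
\binom{2n}{2j}2^{1-2n},\qquad \binom nj^2\Big/\binom{2n}n,\qquad \binom{2n+2}{2j+1}2^{-2n-1},
\]
respectively. These are three symmetric distributions on $\{0,\ldots,n\}$. The ratio of the second to the first is proportional to $c_jc_{n-j}$, where $c_j=\binom{2j}j$. The ratio of the second to the third is proportional to $d_jd_{n-j}$, where $d_j=(2j+1)c_j$. Now $c_{j+1}/c_j=4-2/(j+1)$ and $d_{j+1}/d_j=4+2/(j+1)$. So the former ratio strictly increases with $|j-n/2|$, and the latter strictly decreases. For $2r+1\le n$, it follows that
\begin{equation}\label{gap}
P(W_{\nu-1}\ge M+1)\le P(V\ge M+1)=P(V\ge M+2)\le P(W_\nu\ge M+2).
\end{equation}
For $2r+1>n$, passing to complements shows that the last inequality is strictly reversed.

By (\ref{mlr}), $P(V<z)-P(W_\nu<z)$ first rises and then falls on $[0,M+2]$. It vanishes at $0$ and is nonnegative at $M+2$, so (\ref{up}) holds for $z\le M+2$. The same argument on $[0,M+1]$ proves (\ref{low}).

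\smallskip\noindent{\it Step 3: beyond the gap.} If $r=0$, then $M+2=N$ and (\ref{up}) is proved. Let $r\ge1$, and put $T=N-W_{M+1}$. Applying (\ref{rec}) to $V'$, for which $\nu'=M+2$, gives
\[
\frac{P_{z+1}}{P_z}\le\frac{2(N-z)}{M+N-z}=\frac{P(T=z+1)}{P(T=z)},\qquad M+2\le z<N.
\]
Let $\tilde V,\tilde T,\tilde W$ denote $V,T,W_\nu$, each conditioned to be at least $M+2$. Then $\tilde V$ is stochastically smaller than $\tilde T$. By (\ref{gap}), it remains to show that $\tilde T$ is stochastically smaller than $\tilde W$.

Put $Q(z)=P(\tilde T=z)/P(\tilde W=z)$ and $d=M+2-\nu\ge0$. For $z=M+2+j\le N$, the inequality $Q(z+1)\le Q(z)$ reads $4(N-z)(z+1)\le(\nu+z)(M+N-z)$, that is,
\[
(d+1+j)(d+5+3j)\ge2N+1 .
\]
The left side increases with $j$, so $Q$ is unimodal. If the inequality holds at $j=0$, then $Q$ is nonincreasing and we are done. Otherwise $d(d+2)<2N$. Then $d^2(N+d+2)\le2N^2+2Nd\le N^2(d+2)$, and so
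\[
\frac{P(T=M+2)}{P(W_\nu=M+2)}=\frac{8(\nu-1)(M+1)(M+2)}{N^3-N}=\frac{(N^2-d^2)(N+d+2)}{N^3-N}\ge1.
\]
Moreover, by (\ref{gap}),
\[
P(T\ge M+2)=P\big(\Bin(N-1,\tfrac12)\le\nu-2\big)=P(W_{\nu-1}\ge M+1)\le P(W_\nu\ge M+2).
\]
Hence $Q(M+2)\ge1$. Thus $Q-1$ changes sign once, from $+$ to $-$, which gives the required ordering. Finally, for fixed $r$, letting $n\to\infty$ in (\ref{joint}) shows that $V$ converges in distribution to $W_\nu$. \qed

\subsection*{Proof of Theorem \ref{local}}

By symmetry we may assume $n\le m$, so that $q\le1/2\le p$. To be able to use (\ref{refl}), we first consider any $1\le a\le n$ and $1\le b\le m$ subject to the first, or both, of the conditions
\[
\text{(H1)}\quad bq\le2a,\qquad\qquad \text{(H2)}\quad bq\ge(a-1)/4,\quad\max(\bar a,\bar b)\le3/4.
\]
Both hold for $V_\rho$, since $a-1\le\rho n<a$ and $\rho np<bq\le\rho np+q$. Under (H1),
\begin{equation}\label{sig}
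a/(2q^2)\le\sigma^2\le3a/q^2 .
\end{equation}
Define
\[
D=q(B^*-m\bar a)-p(A^*-n\bar b),\qquad \kappa=\frac{m\bar a-n\bar b}{\sigma^2},\qquad U=D-\kappa(Z-\mu),\qquad v=\mathrm{Var}\,U.
\]
Then $|\kappa|\le Cq$ and $\mathrm{Cov}(U,Z)=0$. Since $\mathrm{Var}\,D=pq(\nu+\mu)$ and $\kappa^2\sigma^2=\lambda Npq$, we have
\begin{equation}\label{omega}
\omega^2:=v+pq(M-\mu)=Npq(1-\lambda).
\end{equation}
We shall also use
\begin{equation}\label{Mmu}
M-\mu=N(1-\bar a-\bar b),\qquad q(M-\mu)\ge n-5a.
\end{equation}
For an integer $z\ge0$, write
\[
y=z-\mu,\qquad x=y/\sigma,\qquad \Omega=\sigma^{-1}e^{-|x|/8},\qquad g(\theta)=E[e^{\ii\theta U};Z=z].
\]

\begin{lemma}\label{L1}
Assume (H1).
\begin{itemize}
\item[(i)] $P(Z=z)\le C\Omega$ and $|P(Z=z)-\varphi(x)/\sigma|\le C\Omega/\sqrt a$.
\item[(ii)] For each $\delta>0$, there is $c_\delta>0$ such that $P(Z=z)\le2qe^{-c_\delta n}$ when $|y|\ge\delta N$.
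\item[(iii)] There is an absolute $\theta_0>0$ such that, for $|\theta|\le\theta_0$,
\[
e^{v\theta^2/2}g(\theta)=P(Z=z)+g_1\theta+O\big(\Omega\sqrt a\,\theta^2e^{a\theta^2/64}\big),
\]
where $g_1$ does not depend on $\theta$ and $|g_1|\le C\Omega$.
\item[(iv)] If (H2) also holds, then $|g(\theta)|\le C\Omega\sqrt a\,e^{-ca\theta^2}$ for $|\theta|\le\pi$.
\end{itemize}
\end{lemma}

\begin{proof}
Negative binomial variables are compound Poisson. Hence $Ee^{\ii u(Z-\mu)+\ii\theta U}=e^{K(u,\theta)}$, where
\[
K(u,\theta)=\int\big\{e^{\ii(u\xi+\theta\zeta)}-1-\ii(u\xi+\theta\zeta)\big\}\,d\Pi(\xi,\zeta),
\]
and $\Pi$ has mass $ap^j/j$ at $(j,(q-\kappa)j)$ and mass $bq^j/j$ at $(j,-(p+\kappa)j)$, for $j\ge1$. We have $\int\xi^2d\Pi=\sigma^2$, $\int\zeta^2d\Pi=v$ and $\int\xi\zeta\,d\Pi=0$. Using $p\le e^{-q}$, $qe^{q/4}<0.6$ and (H1), we get, for $k=1,2,3$,
\begin{equation}\label{mom}
\int(q\xi+|\zeta|)^ke^{q\xi/4}d\Pi\le Caq\sum_j(qj)^{k-1}e^{-3qj/4}+Cbq\le Ca .
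\end{equation}

For real $|h|\le q/4$, let $E_h$ denote expectation after tilting by $e^{hZ}$. Under the tilted law, $B^*$ and $A^*$ are independent negative binomial variables with failure probabilities $pe^h$ and $qe^h$. No atom of $B^*$ exceeds $1-pe^h\le2q$, because $B^*$ is a sum of independent geometric variables. For $|t|\le\pi$ and real $t'$, the explicit characteristic functions give
\begin{equation}\label{cf}
|E_he^{\ii tB^*}|\le(1+ct^2/q^2)^{-a/2},\qquad |E_he^{\ii t'A^*}|\le e^{-cbq(1-\cos t')}.
\end{equation}
By (\ref{mom}), $Ee^{h(Z-\mu)}\le e^{Ch^2\sigma^2}$. Conditioning on $A^*$ therefore yields, for $f\ge0$,
\begin{equation}\label{tilt}
E[f(A^*);Z=z]\le2q\,e^{-hy+Ch^2\sigma^2}E_hf(A^*).
\end{equation}
Take $f=1$ and $h=\pm\epsilon q$, with the sign of $y$. If $|y|\ge\delta N$, the exponent is at most $-\epsilon\delta n+C\epsilon^2n$, and a small $\epsilon$ proves (ii).

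From now on, let $h=\pm1/(6\sigma)$, with the sign of $y$. Then $|h|\le q/4$ by (\ref{sig}), and $e^{-hy}=e^{-|x|/6}$. On $\{Z=z\}$,
\begin{equation}\label{U}
U=(q-\kappa)y-(A^*-n\bar b).
\end{equation}
If $a=1$, then $q\asymp1/\sigma$, $v\le C$ and $|U|\le C(1+|x|+A^*)$ on this event. So (\ref{tilt}) gives $E[1+U^2;Z=z]\le C\Omega$. This proves (i) and (iv), and Taylor's formula proves (iii).

Let $a\ge2$. Put $u=t-\ii h$ and $\ell=\min(1,|u|/q)$. Fourier inversion gives
\begin{equation}\label{inv}
g(\theta)=\frac1{2\pi}\int_{-\pi}^\pi e^{-\ii uy+K(u,\theta)}\,dt,\qquad |e^{-\ii uy}|=e^{-|x|/6}.
\end{equation}
By (\ref{cf}), $|e^{K(u,0)}|$ is at most $Ce^{-cat^2/q^2}$ for $|t|\le q$, and at most $Ce^{-ca}(1+ct^2/q^2)^{-1}$ for $q<|t|\le\pi$. Hence, for some absolute $c_1>0$,
\begin{equation}\label{int}
\int_{-\pi}^\pi|e^{K(u,0)}|\,e^{c_1a\ell^2}dt\le C/\sigma .
\end{equation}
This gives the first part of (i). By (\ref{mom}), $|K(u,0)+\sigma^2u^2/2|\le Ca|u/q|^3$, and so
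\[
|e^{K(u,0)}-e^{-\sigma^2u^2/2}|\le Ca|u/q|^3e^{-cat^2/q^2},\qquad|t|\le q.
\]
The right side has integral $O(q/a)$. The range $|t|>q$ contributes $O(qe^{-ca}e^{-|x|/6})$ both to $g(0)$ and to $(2\pi)^{-1}\int_{\mathbb R}e^{-\ii uy-\sigma^2u^2/2}dt=\varphi(x)/\sigma$. This completes (i).

For (iii), put $L=K(u,\theta)-K(u,0)+v\theta^2/2$. Expanding in $\theta$ and using (\ref{mom}), we obtain
\[
L=\ii\theta k(u)-\frac{\theta^2}2\int(e^{\ii u\xi}-1)\zeta^2d\Pi+O(a|\theta|^3)
=\ii\theta k(u)+O(a\ell\theta^2+a|\theta|^3),
\]
where $k(u)=\int(e^{\ii u\xi}-1)\zeta\,d\Pi$. Because $\int\xi\zeta\,d\Pi=0$, we have $k(u)=O(a\ell^2)$. Thus $|L|\le C|\theta|(a\ell^2+a\theta^2)$. Since $|e^L-1-L|\le|L|^2e^{|L|}$, a sufficiently small $\theta_0$ ensures that
\[
|e^L-1-\ii\theta k(u)|\le C\sqrt a\,\theta^2e^{c_1a\ell^2+a\theta^2/64},\qquad|\theta|\le\theta_0.
\]
Inserting this in (\ref{inv}) and applying (\ref{int}) proves (iii).

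For (iv), (\ref{U}) shows that $|g(\theta)|=|E[e^{-\ii\theta A^*};Z=z]|$. As $bq\ge a/8$, inversion and (\ref{cf}) give
\[
|g(\theta)|\le Ce^{-|x|/6}\int_{-\pi}^\pi(1+ct^2/q^2)^{-a/2}e^{-ca(1-\cos(t-\theta))}dt.
\]
The integrand is at most $Ce^{-ca\theta^2}(1+ct^2/q^2)^{-1}$. To see this, use the second factor when $|t|\le|\theta|/2$ and the first otherwise. The integral is therefore at most $Cqe^{-ca\theta^2}$, and $q\le C\sqrt a/\sigma$.
\end{proof}

\begin{lemma}\label{L2}
There is an absolute $\delta>0$ such that, under (H1) and (H2), the bound (\ref{main}) holds whenever $0\le z\le M$ and $|y|\le\delta N$.
\end{lemma}

\begin{proof}
Let $\chi(\theta)=pe^{\ii q\theta}+qe^{-\ii p\theta}$. On $\{Z=z\}$, we have $m-b-B^*-p(M-z)=-D=-U-\kappa y$. So (\ref{rep}) becomes
\begin{equation}\label{bart}
\bin(m;N)\,P(V=z)=\frac1{2\pi}\int_{-\pi}^\pi\chi(\theta)^{M-z}e^{\ii\kappa y\theta}g(\theta)\,d\theta.
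\end{equation}
We have $|\chi(\theta)|\le e^{-cq\theta^2}$, and (\ref{Mmu}) gives $5a+q(M-z)\ge n/2$ if $\delta\le1/2$. By Lemma \ref{L1}(iv), the range $|\theta|>\theta_0$ contributes $O(\Omega\sqrt a\,e^{-cn})$.

Near zero, the third and fourth derivatives of $\log\chi$ are $O(q)$. Hence, for some $\gamma$ with $|\gamma|\le Cn$,
\[
(M-z)\log\chi(\theta)=-\tfrac12pq(M-\mu)\theta^2+\tfrac12pqy\theta^2+\gamma\theta^3+O(n\theta^4).
\]
Take $\delta$ and $\theta_0$ so small that the last three terms have total modulus at most $n\theta^2/64$ for $|\theta|\le\theta_0$. Then
\[
\chi(\theta)^{M-z}=e^{-pq(M-\mu)\theta^2/2}\Big\{1+\gamma\theta^3+O\big((1+q|y|)\theta^2(1+n\theta^2)^2e^{n\theta^2/64}\big)\Big\}.
\]
Note that $q|y|\le\min(n,C\sqrt a|x|)$. By Lemma \ref{L1}(iii) and (\ref{omega}), the integrand in (\ref{bart}) equals
\[
e^{\ii\kappa y\theta-\omega^2\theta^2/2}\big\{P(Z=z)+g_1\theta+\gamma P(Z=z)\theta^3+R(\theta)\big\},
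\]
with
\[
|R(\theta)|\le C\Omega\sqrt a\,(1+|x|)\,\theta^2(1+n\theta^2)^3e^{n\theta^2/32}.
\]
By (H2), $\omega^2\ge n/8$. So $R$ contributes $O(\Omega\sqrt a(1+|x|)n^{-3/2})$ to the integral.

In the two odd terms, we may replace $e^{\ii\kappa y\theta}$ by $e^{\ii\kappa y\theta}-1=O(\sqrt a|x\theta|)$, because the range of integration is symmetric. They then satisfy the same bound as $R$. The leading term contributes
\[
P(Z=z)\Big\{\frac{e^{-\kappa^2y^2/(2\omega^2)}}{\sqrt{2\pi\omega^2}}+O(e^{-cn})\Big\}
=P(Z=z)\Big\{\frac{w(x)}{\sqrt{2\pi Npq}}+O(e^{-cn})\Big\}.
\]
Stirling's formula gives $\bin(m;N)=(2\pi Npq)^{-1/2}e^{O(1/n)}$. After division, the total error is $O(\Omega\sqrt a(1+|x|)/n)$. This proves the lemma, since $\sqrt a/(n\sigma)\le\sqrt2/N$.
\end{proof}

We now prove (\ref{main}). Primes refer to the parameters in (\ref{refl}) and to the point $z'=N-z$. Since $a'\ge n/2$, the primed parameters satisfy (H1). Also $y'=-y-m/n-n/m$, so that $|y'+y|\le N/n$. By (\ref{rep}) and (\ref{refl}),
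\begin{equation}\label{crude}
P(V=z)\le C\sqrt n\,\max\{P(Z=z),P(Z'=z')\}.
\end{equation}
The left side vanishes unless $0\le z\le N$, and in that range $|x|\le Cn$. Fix a sufficiently small absolute $\delta_1\le\delta/2$ and a sufficiently large absolute $n_1\ge2/\delta_1$. Recall that $w\le2$ and $\Omega\le C(n/N)e^{-|x|/8}$. If $n\le n_1$, Lemma \ref{L1}(i) and (\ref{crude}) bound each of the two terms in (\ref{main}) separately. Let $n>n_1$.

\smallskip\noindent{\it Case 1: $|y|>\delta_1N$.} Here $|x|\ge c\sqrt n$, and so $P(Z=z)w(x)\le CN^{-1}e^{-|x|/16}$. As $|y'|\ge\delta_1N/2$, Lemma \ref{L1}(ii) and (\ref{crude}) give $P(V=z)\le CN^{-1}e^{-cn}\le CN^{-1}e^{-c|x|}$ for $z\le N$.

\smallskip\noindent{\it Case 2: $|y|\le\delta_1N$ and $z\le M$.} This is Lemma \ref{L2}.

\smallskip\noindent{\it Case 3: $|y|\le\delta_1N$ and $z\ge M+2$.} By (\ref{Mmu}), $1-\bar a-\bar b\le|y|/N$, while $\bar a,\bar b\le1/2+1/n$. Therefore $\bar a,\bar b,\bar a',\bar b'$ all equal $1/2+O(\epsilon)$, where
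\[
\epsilon=|y|/N+1/n\le C(1+|x|)/\sqrt n .
\]
Also $b'q\ge np/2\ge n/4$. By the choice of $\delta_1$ and $n_1$, we have $a\asymp a'\asymp n$, and Lemma \ref{L2} applies to $V'$ at $z'$. Put
\[
\tau^2=\sigma^2(1-\lambda)=\frac N{mn}\big\{m^2\bar a+n^2\bar b-(m\bar a-n\bar b)^2\big\},
\]
so that $\varphi(x)w(x)/\sigma=\varphi(y/\tau)/\tau$. The numbers $\sigma,\sigma',\tau,\tau'$ are all of order $N/\sqrt n$, and $\tau'/\tau=1+O(\epsilon)$. By Lemmas \ref{L1}(i) and \ref{L2},
\[
P(V=z)=\frac{\varphi(y'/\tau')}{\tau'}+O\Big(\frac{e^{-c|x|}}N\Big),\qquad
P(Z=z)w(x)=\frac{\varphi(y/\tau)}\tau+O\Big(\frac{e^{-c|x|}}N\Big).
\]
As $\varphi$ is even, the mean value theorem bounds the difference of the two normal densities by
\[
C\tau^{-1}\{\epsilon+N/(n\tau)\}e^{-cx^2}\le CN^{-1}(1+|x|)e^{-cx^2}.
\]
This proves (\ref{main}).

\smallskip It remains to consider $z=M+1$. If $a\le n/10$, then $y\ge N/2$ by (\ref{Mmu}), and $(1+|x|)^3\Omega\le C/N$ as in Case 1. If $a>n/10$, then $\sigma^2\ge cN$ and $(1+|x|)^3\Omega\le C/\sigma$. In both cases,
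\begin{equation}\label{hole}
(1+|x|)^3P(Z=M+1)\le C\sigma/N.
\end{equation}
Since $\sigma\ge1$, we have $\sum_ze^{-c|x|}\le C\sigma$. The sum of the errors is thus at most $C\sigma/N\asymp\sqrt{1+\rho n}/n$. \qed

\subsection*{Proof of Theorem \ref{tv}}

Again let $n\le m$. Put $\varepsilon=\sigma/N+\lambda$, $\pi_z=P(V=z)-P(Z=z)$ and $S=\sum_z|\pi_z|=2\dtv(V,Z)$. Since $|w(x)-1|\le C\lambda(1+x^2)$, Theorem \ref{local}, Lemma \ref{L1}(i) and (\ref{hole}) give
\begin{equation}\label{wt}
\sum_z(1+|x|)^3|\pi_z|\le C\varepsilon .
\end{equation}
This contains the upper bound.

We combine two lower bounds. First, $EB_r=ma/(n+1)$ and $EA_s=nb/(m+1)$, so that
\[
\mu-EV=\frac{am}{n(n+1)}+\frac{bn}{m(m+1)}\ge\frac{3\sigma^2}{4N}.
\]
By H\"older's inequality and (\ref{wt}),
\begin{equation}\label{lb1}
\frac{3\sigma}{4N}\le\sum_z|x||\pi_z|\le S^{2/3}(C\varepsilon)^{1/3}.
\end{equation}
Second, for $x\ge2$ we have $\log w(x)\le\lambda(1-x^2)/\{2(1-\lambda)\}\le-3\lambda/2$, and hence $1-w(x)\ge c\lambda$. Moreover, $P(Z\ge\mu+2\sigma)\ge c$. For $a$ above a suitable absolute constant, this follows by summing Lemma \ref{L1}(i). For smaller $a$, it follows from $\mu+2\sigma\le C/q$ and $P(B^*\ge j)\ge p^j$. The last assertion of Theorem \ref{local} now yields
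\begin{equation}\label{lb2}
S\ge c\lambda-C\sigma/N .
\end{equation}
If $\lambda$ exceeds a large enough multiple of $\sigma/N$, then (\ref{lb2}) gives $S\ge c\varepsilon$. Otherwise (\ref{lb1}) does.

To evaluate $\varepsilon$, note that $a\asymp1+\rho n$ and $\sigma/N\asymp\sqrt a/n$. Further, $m\bar a-n\bar b=\rho(m-n)+O(m/n)$ and $m^2\bar a+n^2\bar b\asymp m^2a/n$. Hence
\[
\lambda+\frac1n\asymp\frac{\rho^2n}{1+\rho n}\Big(\frac{m-n}N\Big)^2+\frac1n\asymp\rho\Big(\frac{m-n}N\Big)^2+\frac1n ,
\]
which completes the proof. \qed

\subsection*{Proof of Corollary \ref{nb}}

By Theorem \ref{tv}, we may replace $V_\rho$ by $Z$. Passing to subsequences, assume that $a,b$ are constant or that both tend to infinity. In the first case, $Z$ converges to $W_{a+b}$ in total variation, and both claims follow. In the second case, $a/b\to1$, $\mu-\nu=(m-n)(\bar a-\bar b)\to0$ and $\sigma^2/(2\nu)\to1$. By Lemma \ref{L1}(i) and the classical local limit theorem, the mass functions of $Z$, $W_\nu$ and $W_{2b}$ are within $o(1)$ in $\ell^1$ of normal densities with variance $2\nu$ and means $\nu$, $\nu$ and $2b$. The claims follow, since $2b-\nu=s-r$. \qed

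\subsection*{Proof of Theorem \ref{power}}

Let $X^0_i,Y^0_j$ be independent uniform variables, and let $V^0$ be their statistic (\ref{V}). Under (\ref{alt}), we may take $X_i=X_i^0$ and $Y_j=\psi(Y_j^0)$. The variables $\beta_1=Y^0_{(r+1)}$ and $\beta_2=1-X^0_{(m-s)}$ are independent, and have beta distributions with parameters $(a,n+1-a)$ and $(b,m+1-b)$.

(i) The difference $V-V^0$ is a sum of two counts. Given $\beta_1$, the first is $\Bin(m,\psi(\beta_1)-\beta_1)$. Given $\beta_2$, the second is $\Bin(n,\psi^*(\beta_2)-\beta_2)$. As $a,b\to\infty$, both $\beta_1/\bar a$ and $\beta_2/\bar b$ tend to $1$ in probability.

If $f$ is nonnegative and concave on $[0,1]$, then $f(u)/u$ is nonincreasing and $f(u)/(1-u)$ is nondecreasing. So $f(\beta_1)$ lies between $f(\bar a)\beta_1/\bar a$ and $f(\bar a)(1-\beta_1)/(1-\bar a)$, and similarly for $\beta_2$. Apply this to $\psi(u)-u$ and $\psi^*(u)-u$, recalling that $\bar a,\bar b\le3/4$. The two conditional means then add up to $\sigma\Delta(1+o_P(1))$. A binomial variance is at most the mean, and $\sigma\to\infty$. Hence
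\[
(V-V^0)/\sigma=\Delta+o_P(1+\Delta).
\]
By Theorem \ref{local} and Lemma \ref{L1}(i), $(V^0-\mu)/(\sigma\sqrt{1-\lambda})$ is asymptotically standard normal. The critical value is therefore $\mu+\sigma\sqrt{1-\lambda}\,(u_\alpha+o(1))$. The claim follows along every subsequence on which $\lambda$ converges and $\Delta$ converges in $[0,\infty]$, and hence in general.

(ii) We may assume that $a,b$ are constant and that $m\psi(1/n)+n\psi^*(1/m)$ converges in $[0,\infty]$. Then $(n\beta_1,m\beta_2)$ converges in distribution to $(\Gamma_a,\Gamma'_b)$. Concavity gives
\[
\min(u,1)\,\psi(1/n)\le\psi(u/n)\le\max(u,1)\,\psi(1/n),
\]
and likewise for $\psi^*$. Given $\beta_1$, $B_r$ is $\Bin(m,\psi(\beta_1))$, and given $\beta_2$, $A_s$ is $\Bin(n,\psi^*(\beta_2))$. So if the limit is infinite, $V$ and $\Lambda$ both tend to infinity in probability, and the claim holds.

If the limit is finite, the concave functions $m\psi(u/n)$ and $n\psi^*(u/m)$ converge locally uniformly on $(0,\infty)$ along a further subsequence. With probability tending to $1$, we have $\psi(\beta_1)<1-\beta_2$, that is, $Y_{(r+1)}<X_{(m-s)}$. Given such $\beta_1,\beta_2$, the two counts are independent, with
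\[
B_r\sim\Bin\Big(m-b,\frac{\psi(\beta_1)}{1-\beta_2}\Big),\qquad A_s\sim\Bin\Big(n-a,\frac{\psi^*(\beta_2)}{1-\beta_1}\Big).
\]
The Poisson limit theorem and bounded convergence complete the proof. \qed

\subsection*{Proof of Corollary \ref{cons}}

Here constants may depend on the bounds for $m/n$. Pass to a subsequence along which $J\to J_0\in[0,\infty]$, $m/n\to k_0$, and either $a\to\infty$ or $a,b$ are constant. It suffices to show that the power tends to $\alpha$ if $J_0=0$, tends to $1$ if $J_0=\infty$, and otherwise stays away from both. Put $t=J/\sqrt a=\log(n/a)\log\eta$.

Suppose that $a\to\infty$. We have $\sigma\asymp\sqrt a$, $\bar a\asymp\bar b$ and $\log(1/\bar b)\asymp\log(n/a)\ge\log(4/3)$. For $t\le1$,
\[
0\le\psi(\bar a)-\bar a\le C\bar a\log\eta\le C\bar at,\qquad \psi^*(\bar b)-\bar b=\bar b\big(e^{(1-1/\eta)\log(1/\bar b)}-1\big)\asymp\bar bt,
\]
so that $\Delta\asymp J$. For $t>1$, monotonicity in $\eta$ gives $\Delta\ge c\sqrt a$. Theorem \ref{power}(i) yields the claim.

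Suppose that $a,b$ are constant. If $J_0=\infty$, then $m^{1-1/\eta}\to\infty$, so $\Lambda$ and $V$ tend to infinity in probability while the critical values stay bounded. If $t\to t_0<\infty$, Theorem \ref{power}(ii) shows that $V$ converges to a Poisson variable with random mean $k_0\Gamma_a+e^{t_0}\Gamma'_b/k_0$. The critical functions converge pointwise to a nondecreasing, nonconstant function with values in $[0,1]$. Its expectation under a Poisson law is less than $1$ and strictly increases with the mean. The limiting power thus equals $\alpha$ for $t_0=0$, and lies in $(\alpha,1)$ for $t_0>0$. \qed

\end{document}
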